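\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Rate of Eigenvalue Decay Needed for\\ Polynomial-Time Learnability of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic learning when the only assumption on the data is that the eigenvalues of the Gram matrix decay like $i^{-p}$. Goel and Klivans proved that a class approximated in a kernel space with norm bound $B$ is then learnable from roughly $B^{1/p}$ samples. This gives polynomial time when $p$ is of order $\log B$, and they asked how much decay is really needed. For the composed kernels that they use for neural networks, we show that $p\ge(\log B)^{\gamma}+\log(1/\epsilon)$ suffices, for every constant $\gamma>0$, and that $p=(\log B)^{o(1)}$ does not. For ReLU networks with $D$ hidden layers whose weight bounds have product $L$, the required exponent falls from about $(DL/\epsilon)^{D}$ to $(L/\epsilon)^{\gamma}$. This cannot be relaxed to $(L/\epsilon)^{o(1)}$ for statistical query algorithms, even with two hidden units. Mild decay also gives more than was known: for every fixed $p>3$, the dependence on the norm improves from $B^{1/p}$ to $B^{o(1)}$, independently of the dimension.
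\end{abstract}

\section{Introduction}

Neural networks are believed to be hard to learn in the worst case, so an efficient algorithm has to assume something. Goel and Klivans \cite{GK} showed that a spectral assumption on the unlabeled data is enough. Suppose that a class of $[0,1]$-valued functions is uniformly approximated by functions of squared norm at most $B$ in a reproducing kernel Hilbert space (RKHS), and that the normalized Gram matrix has eigenvalues $\lambda_i\le Ci^{-p}$. Their main theorem learns the class agnostically, in time polynomial in the sample size, from
\begin{equation}\label{eq:GK}
m=\tilde O\big((CB)^{1/p}/\epsilon^{2+3/p}\big)
\end{equation}
examples. In their applications $C^{1/p}$ may be any polynomial in the dimension $n$ and in $1/\epsilon$.

The difficulty is the size of $B$. For ReLU networks with $D$ hidden layers, $\log B$ is about $(DL/\epsilon)^D$, where $L$ is the product of the weight bounds of the layers. The exponent $p$ must be nearly this large for \eqref{eq:GK} to be polynomial. Goel and Klivans left open the weakest decay that permits efficient learning. We determine it up to a power.

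\subsection{Our Contributions}

For arbitrary kernels the factor $B^{1/p}$ is unavoidable.\footnote{On $N$ points take the kernel $N^{1-p}\mathbf 1[x=x']$. Every sample has $\lambda_i\le i^{-p}$, and every $[0,1]$-valued function has squared norm at most $B=N^p$. Learning all of these functions takes $\Omega(N)$ examples.} We show that it can be avoided for the composed kernels on the sphere $\S^{n-1}$ through which \cite{GK} learn networks, and more generally for the \emph{regular} kernels of Definition~\ref{def:reg}. The hypothesis on the class and the form of the decay assumption are those of \cite{GK}.

\begin{theorem}[Informal]\label{thm:inf}
Fix a regular kernel and a constant $\gamma\in(0,1]$. Let $\C$ be a class of $[0,1]$-valued functions on $\S^{n-1}$ that is approximated in the RKHS with norm bound $B$, and suppose that $\lambda_i\le Ci^{-p}$.
\begin{enumerate}
\item If $p\ge2$ and $p=\Omega((\log B)^\gamma+\log(1/\epsilon))$, then $\C$ is agnostically learnable in time $\poly(n,C^{1/p},\log B,1/\epsilon)$.
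\item For every fixed $p>1$, $\C$ is agnostically learnable in time $\poly(m,n)$, where
\[\log m=\tilde O\big((\epsilon^{-1}\log B)^{2/(p-1)}\big)\cdot\log(2C).\]
\item If $p=(\log B)^{o(1)}$, then $\poly(n,C^{1/p},\log B)$ examples do not suffice in general, even for constant $\epsilon$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 are cases of one bound that holds for all $p>1$ (Theorem~\ref{thm:main}). The same bound applies to every Lipschitz class, with no RKHS approximation at all. For networks it gives the following.

\begin{corollary}\label{cor:inf}
Fix $\gamma\in(0,1]$, and let $p\ge2$ and $C^{1/p}=\poly(n,1/\epsilon)$. Exponents $p$ of the following orders suffice for agnostic learning in polynomial time.
\begin{center}
\begin{tabular}{lcc}
Class & Goel and Klivans & This paper\\\hline
ReLU, $D$ hidden layers & $O(DL/\epsilon)^D$ & $(L/\epsilon)^\gamma$\\
ReLU, one hidden layer of $U$ units & $U/\epsilon$ & $(U/\epsilon)^\gamma$\\
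Sigmoid, one hidden layer of $U$ units & $\sqrt U\log(\sqrt U/\epsilon)$ & $U^\gamma+\log(1/\epsilon)$
\end{tabular}
\end{center}
In the last two rows the hidden layer feeds one output unit, and all weight vectors have $2$-norm at most $1$. If $p=(1/\epsilon)^{o(1)}$, statistical query algorithms need superpolynomial resources for ReLU networks with $U=2$ and $L=1$.
\end{corollary}

The proof rests on a geometric fact. Decay of the spectrum forces most of the sample into few small Euclidean balls. If there were many well-separated points, we could interpolate on them with polynomials of moderate RKHS norm, and the Gram matrix would have many moderately large eigenvalues. Applied at a single scale $r$, this argument needs $p\gtrsim1/r$. We apply it instead inside a ball, and only to points whose distances are at least a $1/R$ fraction of its radius. The degree of the polynomials then depends on $R$, and the radius enters the required exponent only through its logarithm. With $R$ close to $p$, a constant number of rounds reaches radius $p^{-1/\gamma}$. On balls this small, a bounded function of enormous RKHS norm is close to a function of small norm. The algorithm therefore runs kernel regression separately on each ball.

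\subsection{Related Work}

Sharp analyses of kernel regression under eigenvalue decay include \cite{CD,MN} and, for adversarial data, \cite{JGR}. Takhanov \cite{Tak} recently gave bounds in terms of Kolmogorov widths. Such results can improve the dependence on $\epsilon$ in \eqref{eq:GK}. They hold for general kernels, so by the example above they cannot remove $B^{1/p}$. We have not tried to optimize the polynomial in Theorem~\ref{thm:inf}, and the earlier bounds remain preferable when $p\gtrsim\log B$.

It is well understood that low-dimensional data produce fast decay \cite{Bel,Tak}. We need an implication in the other direction. The closest result we know is due to Diakonikolas and Kane \cite{DK}. They cover the near-zero set of a codimension-$s$ space of degree-$d$ forms, within the unit ball, by $(2ds/r)^{O(d^2s^{1/d})}$ balls of radius $r$. The principle that low-dimensional polynomial features give small covers is already present in their work. Their bound is quasi-polynomial for the best $d$, and we need one whose exponent is constant when $p=r^{-\gamma}$. Our rank estimates are versions of the classical bounds for matrices close to the identity, including the use of tensor powers; see Alon \cite{Alon}.

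Kernel regression on the cells of a Voronoi partition is an established method \cite{MS}. It adapts to low intrinsic dimension \cite{HS}, as nearest neighbor regression does \cite{Kpo}. In those works the geometry of the data is a hypothesis. Here it is deduced from the spectrum.

\subsection{Recent Work on Learning Neural Networks}

The composed kernels are due to Zhang, Lee and Jordan \cite{ZLJ}, and the norm bounds used in \cite{GK} come from Goel, Kanade, Klivans and Thaler \cite{GKKT}. On the negative side, periodic ridge functions were used to prove hardness in \cite{SVWX,Sha}, and statistical query lower bounds for agnostic ReLU regression under Gaussian inputs appear in \cite{GGK,DKZ}. Our statistical query bound borrows these ideas and the counting argument of Sz\"or\'enyi \cite{Szo}. What we add is a choice of dimension and scale for which the hard instance has the prescribed spectrum.

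\section{Preliminaries}

\textbf{Notation.} Norms of vectors and tensors are Euclidean, balls are closed, and $\Pi_V$ is the orthogonal projection onto $V$. Clipping means projection onto $[0,1]$. Running times count arithmetic operations. Throughout, $C\ge1$, $B\ge2$, $p>1$ and $\epsilon,\delta\in(0,1)$.

\subsection{Model and Generalization Bounds}

Examples are drawn i.i.d.\ from a distribution $\D$ on $\S^{n-1}\times[0,1]$. We write $\err(h)=\E(h(x)-y)^2$, and $\widehat\err$ for its empirical version. To learn $\C$ agnostically is to output some $h$ with $\err(h)\le\inf_{c\in\C}\err(c)+\epsilon$, with probability $1-\delta$.

For a class $\mathcal F$ and points $x_1,\dots,x_m$, let $\widehat{\mathcal R}(\mathcal F)=\E\sup_{h\in\mathcal F}\frac1m\sum_i\sigma_ih(x_i)$, where the $\sigma_i$ are independent uniform signs. We use the standard Rademacher bound, combined with the contraction lemma, and Massart's lemma.

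\begin{theorem}[see \cite{MRT}]\label{thm:rad}
Let $\mathcal F$ be a fixed class of $[0,1]$-valued functions. With probability $1-\delta$ over $m$ examples, every $h\in\mathcal F$ satisfies
\[\err(h)\le\widehat\err(h)+4\widehat{\mathcal R}(\mathcal F)+3\sqrt{\ln(2/\delta)/(2m)}.\]
If $\mathcal F$ is finite, then $\widehat{\mathcal R}(\mathcal F)\le\sqrt{2\ln|\mathcal F|/m}$ on every sample.
\end{theorem}

\subsection{Regular Kernels}

\begin{definition}[Regular kernel]\label{def:reg}
Let $b\ge2$. A kernel $k_\psi(x,x')=\sum_{j\ge0}a_j\ip{x}{x'}^j$ on $\S^{n-1}$ is \emph{$b$-regular} if it can be evaluated in time $\poly(n,b)$, $\sum_ja_j\le1$, and $b^{-2}2^{-j}\le a_j\le(1-1/b)^j$ for all $j$.
\end{definition}

The composed kernels are $K^{(0)}=\ip{x}{x'}$ and $K^{(D)}=1/(2-K^{(D-1)})$. Each composition adds one to $1/(1-K^{(D)})$, so for $D\ge1$,
\[K^{(D)}=\frac D{D+1}+\frac1{D(D+1)}\sum_{j\ge1}\Big(\frac D{D+1}\Big)^j\ip{x}{x'}^j.\]
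Thus $K^{(D)}$ is $(D+1)$-regular. For a single ReLU, \cite{GK} use a polynomial kernel, which is not regular; we use $K^{(1)}$ in that case.

Fix a $b$-regular kernel. Its feature map is $\psi(x)=(\sqrt{a_j}\,x^{\otimes j})_{j\ge0}$ in $\K=\bigoplus_j(\R^n)^{\otimes j}$, and $\|\psi(x)\|\le1$. Let $H_B=\{\ip{v}{\psi(\cdot)}:\|v\|^2\le B\}$. A class is \emph{$\epsilon_0$-approximated} by $H_B$ if each of its members is within $\epsilon_0$ of a member of $H_B$, uniformly on $\S^{n-1}$.

For a polynomial $f(x)=\sum_j\ip{F_j}{x^{\otimes j}}$ with symmetric tensors $F_j$, put $[f]=\sum_j2^j\|F_j\|$. This is a norm. It satisfies $[fg]\le[f][g]$, because symmetrizing a tensor does not increase its norm. Taking $v=(F_j/\sqrt{a_j})_j$ gives
\begin{equation}\label{eq:norm}
f=\ip{v}{\psi(\cdot)}\quad\text{with}\quad\|v\|\le b\,[f].
\end{equation}

\begin{definition}[Eigenvalue decay \cite{GK}]
A sample $x_1,\dots,x_m$ with Gram matrix $K$ has \emph{$(C,p)$-decay} if the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K/m$ satisfy $\lambda_i\le Ci^{-p}$ for all $i$.
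\end{definition}

The nonzero $\lambda_i$ are also the nonzero eigenvalues of $\Sigma=\frac1m\sum_i\psi(x_i)\otimes\psi(x_i)$.

\section{Problem Overview}

Kernel regression pays for the norm of one function that approximates the target everywhere. We will pay only for the norm needed on a small cap.

\begin{definition}[Local approximation]
A class $\C$ is \emph{$(r,B',\epsilon_1)$-locally approximated} if for all $c\in\C$ and $z\in\S^{n-1}$ there is $f\in H_{B'}$ such that $|f(x)-c(x)|\le\epsilon_1$ whenever $x\in\S^{n-1}$ and $\|x-z\|\le r$.
\end{definition}

Two quantities have to be bounded: the number of caps needed to cover most of the data (Section~\ref{sec:cover}), and the local norm $B'$ (Section~\ref{sec:local}). For $r\in(0,1]$ we use the notation
\[q=p-1,\qquad\eta=\frac\epsilon{24},\qquad\ell=\ln\frac{24}r,\qquad A=\max\Big\{4,\Big(\frac{16b^2C}{q\eta}\Big)^{1/q}\Big\}.\]
If $p\ge2$ then $A\le\poly(b,C^{1/p},1/\epsilon)$. The number of caps will be $A^{O(E)}$, where
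\[E=E(p,r)=e^{2\ell/q}\Big(1+\frac\ell q\Big)^2\Big(1+\frac{\ell}{\ln(2+q/\ell)}\Big).\]
Two cases matter most:
\begin{align}
E&=O(1)&&\text{if $p\ge2$ and $p=\Omega(r^{-\gamma})$ for a fixed $\gamma>0$},\label{eq:E1}\\
E&=O\big(r^{-2/(p-1)}\ell^3\big)&&\text{if $p>1$ is fixed}.\label{eq:E2}
\end{align}
For \eqref{eq:E1}, note that $\ell/q=O(1)$ and $\ln(2+q/\ell)=\Omega(\ell)$.

\section{Covering the Sample}\label{sec:cover}

In this section $x_1,\dots,x_m$ is a fixed sample with $(C,p)$-decay, and points are counted with multiplicity. We discard a few points and then repeatedly replace each ball of a cover by several smaller ones.

\subsection{Discarding Outliers}

\begin{lemma}\label{lem:width}
For every integer $s\ge1$ there are a subspace $V\subset\K$ of dimension at most $s$ and a set $G$ of at least $(1-\eta)m$ sample points such that
\[\mathrm{dist}(\psi(x),V)\le w:=\frac{(A/s)^{q/2}}{4b}\qquad\text{for all }x\in G.\]
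\end{lemma}
\begin{proof}
Let $V$ be spanned by the top $s$ eigenvectors of $\Sigma$. The average of $\mathrm{dist}(\psi(x_i),V)^2$ is $\sum_{i>s}\lambda_i\le Cs^{-q}/q\le\eta w^2$. Apply Markov's inequality.
\end{proof}

This property passes to every subset of $G$ with no loss, however little of the sample the subset contains. That is what allows us to recurse.

\subsection{Refining a Ball under Strong Decay}

We first construct polynomials with a narrow peak.

\begin{lemma}\label{lem:peak}
Let $z\in\S^{n-1}$, let $0<\rho\le1$, and let $R\ge1$ be an integer. There is a polynomial $P_z$ with $P_z(z)=1$ and $[P_z]\le(6/\rho)^{4R}$ such that, for $x\in\S^{n-1}$,
\[|P_z(x)|\le1\ \text{ if }\|x-z\|\le2\rho,\qquad|P_z(x)|\le\tfrac12\ \text{ if }\rho/R\le\|x-z\|\le2\rho.\]
\end{lemma}
\begin{proof}
Let $\alpha=1/(4R^2)$ and $g(x)=1+\alpha-(1-\ip xz)/(2\rho^2)$. On the sphere, $g(x)=1+\alpha-\|x-z\|^2/(4\rho^2)$. With $\mathsf T_j$ the Chebyshev polynomials, set $P_z=\mathsf T_{2R}(g)/\mathsf T_{2R}(1+\alpha)$.

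We have $|\mathsf T_{2R}|\le1$ on $[0,1]$. On $[1,\infty)$ this polynomial is increasing and convex, with value $1$ and derivative $4R^2$ at $1$. Hence $\mathsf T_{2R}(1+\alpha)\ge2$, and the pointwise claims follow. Next, $[g]\le2+3/(2\rho^2)\le4/\rho^2$. The recurrence $\mathsf T_{j+1}(g)=2g\mathsf T_j(g)-\mathsf T_{j-1}(g)$ gives $[\mathsf T_j(g)]\le(12/\rho^2)^j$ by induction, which proves the norm bound.
\end{proof}

\begin{lemma}\label{lem:long}
Suppose $q\ge68\ell$. Let $R=\lfloor q/(34\ell)\rfloor$ and $s=\lfloor A^2\rfloor+1$, and take $G$ from Lemma~\ref{lem:width}. If $r/4\le\rho\le1$, the points of $G$ in any ball of radius $\rho$ can be covered by $2s$ balls of radius $\rho/R$.
\end{lemma}
\begin{proof}
A maximal separated set gives a cover. So it suffices to rule out points $z_1,\dots,z_{2s}\in G$ with pairwise distances in $[\rho/R,2\rho]$. Suppose that they exist. Let $J=\lceil\log_2(4\sqrt s)\rceil$, which is at most $2\ln s$ because $s>16$. By \eqref{eq:norm} and $6/\rho\le e^\ell$, we can write
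\[P_{z_i}^J=\ip{v_i}{\psi(\cdot)},\qquad\|v_i\|\le be^{4R\ell J}\le bs^{8R\ell}\le bs^{4q/17}.\]
Since $A<\sqrt s$, we get $\|v_i\|w<\frac14s^{4q/17-q/4}=\frac14s^{-q/68}\le1/(4\sqrt s)$.

Consider the $2s\times2s$ matrix $M_{ij}=\ip{v_i}{\Pi_V\psi(z_j)}$. Its entries are within $\|v_i\|w$ of $P_{z_i}(z_j)^J$. The latter equals $1$ if $i=j$, and has absolute value at most $1/(4\sqrt s)$ otherwise. So all entries of $M-I$ are smaller than $1/(2\sqrt s)$ in absolute value, and $\|M-I\|_F^2<s$. But $M$ has rank at most $s$. Thus $M-I$ acts as $-I$ on a subspace of dimension at least $s$, and $\|M-I\|_F^2\ge s$, a contradiction.
\end{proof}

\subsection{Refining a Ball under Mild Decay}

For small $q$ we reduce the radius only slightly in each round.

\begin{lemma}\label{lem:short}
Let $\xi=e^{-1-\ell/q}$ and $s=\lceil(4Ae^{2\ell/q})^{1+\ell/q}\rceil$, and take $G$ from Lemma~\ref{lem:width}. If $r/4\le\rho\le1$, the points of $G$ in any ball of radius $\rho$ can be covered by $8s$ balls of radius $\rho\sqrt{1-\xi^2}$.
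\end{lemma}
\begin{proof}
Let $o$ be the center of the ball. We may assume $\|o\|\le1$, since projecting $o$ onto the unit ball does not increase its distance to any point of $G$. Among the points $z\in G$ with $\rho/2\le\|z-o\|\le\rho$, choose a maximal family $(z_i)$ whose directions $u_i=(z_i-o)/\|z_i-o\|$ satisfy $|\ip{u_i}{u_j}|\le\xi$ for $i\ne j$.

We claim that the family has fewer than $4s$ members. Otherwise keep exactly $4s$ of them, and let
\[J=\Big\lceil\frac{\ln(4s)}{2\ln(1/\xi)}\Big\rceil\le1+\frac{q\ln(4s)}{2(q+\ell)}.\]
Expanding $(x-o)^{\otimes J}$ into $2^J$ terms gives a linear map $\Phi$ on $\K$ with $\Phi\psi(x)=(x-o)^{\otimes J}$ and operator norm at most $\sum_j\binom Jja_j^{-1/2}\le b3^J$. So the distance from the unit vector $e_i=u_i^{\otimes J}$ to the subspace $\Phi V$ is at most
\[bw(6/\rho)^J\le\frac14\Big(\frac As\,e^{2\ell/q}(4s)^{\ell/(q+\ell)}\Big)^{q/2}\le\frac14\Big(4Ae^{2\ell/q}s^{-q/(q+\ell)}\Big)^{q/2}\le\frac14.\]
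Also $\ip{e_i}{e_j}^2\le\xi^{2J}\le1/(4s)$ for $i\ne j$. Cauchy--Schwarz for the Frobenius inner product now gives
\[\frac{15}{16}\cdot4s\le\Big\langle\Pi_{\Phi V},\sum_ie_i\otimes e_i\Big\rangle\le\sqrt s\,\Big(\sum_{i,j}\ip{e_i}{e_j}^2\Big)^{1/2}\le\sqrt8\,s.\]
This is false, which proves the claim.

Use the centers $o$ and $o\pm\xi\rho u_i$. The first covers all points within $\rho/2$ of $o$. Let $x\in G$ have $\tau=\|x-o\|\in[\rho/2,\rho]$. By maximality, $\ip{x-o}{u}\ge\xi\tau$ for some $u\in\{\pm u_i\}$. Then
\[\|x-o-\xi\rho u\|^2\le\tau^2-2\xi^2\rho\tau+\xi^2\rho^2.\]
The right side is convex in $\tau$, with endpoint values $\rho^2/4$ and $(1-\xi^2)\rho^2$. As $\xi\le1/e$, it is at most $(1-\xi^2)\rho^2$.
\end{proof}

\subsection{Computing the Size of the Cover}

\begin{theorem}[Decay implies a small cover]\label{thm:cover}
If a sample has $(C,p)$-decay, then all but an $\eta$ fraction of its points lie in $N=A^{O(E(p,r))}$ balls of radius $r/4$. The implied constant is absolute.
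\end{theorem}
\begin{proof}
Begin with the unit ball, and refine all balls until their radius is at most $r/4$. The set $G$ is the same in every round.

If $q\ge68\ell$, use Lemma~\ref{lem:long}. There are at most $\lceil\ell/\ln R\rceil$ rounds, and each multiplies the number of balls by at most $2s\le A^3$. Since $R\ge2$ and $q/\ell\le34(R+1)$, we have $\ln R=\Omega(\ln(2+q/\ell))$.

If $q<68\ell$, use Lemma~\ref{lem:short}. There are at most $\lceil2\ell/\xi^2\rceil=O(\ell e^{2\ell/q})$ rounds, and $\ln(8s)=O((1+\ell/q)^2\ln A)$. In this case $\ln(2+q/\ell)=O(1)$, so the bound follows again.
\end{proof}

\section{Bounding the Local Norm}\label{sec:local}

A member of $H_B$ can have Lipschitz constant of order $\sqrt B$. One that approximates a $[0,1]$-valued function on the whole sphere is far more regular, and we now use this.

\begin{lemma}\label{lem:local}
Let $\C$ consist of $[0,1]$-valued functions on $\S^{n-1}$, let $\epsilon_0\in[0,1]$, and put $d=\lceil b\ln(bB/\eta^2)\rceil$. Then $\C$ is $(r,B',\epsilon_0+2\eta)$-locally approximated in each of these cases.
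\begin{enumerate}
\item[(a)] $\C$ is $\epsilon_0$-approximated by $H_B$, $r=1/(4d)$, and $B'=(nd)^{O(\ln(1/\eta))}$.
\item[(b)] $\C$ is $\epsilon_0$-approximated by $H_B$, $r=\eta/(5d)$, and $B'=9b^2$.
\item[(c)] The members of $\C$ are $L$-Lipschitz with $L\ge1$, $\epsilon_0=0$, $r=\eta/L$, and $B'=b^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $c\in\C$ and $z\in\S^{n-1}$. For (c), use the constant $c(z)$ and \eqref{eq:norm}.

In the other cases let $f\in H_B$ be within $\epsilon_0$ of $c$, and let $g$ be the sum of the terms of $f$ of degree at most $d$. On the sphere, $|f-g|^2\le B\sum_{j>d}a_j\le Bbe^{-d/b}\le\eta^2$. Hence $|g-c|\le\epsilon_0+\eta$ and $|g|\le3$ there. For a unit vector $v\perp z$, the function $\phi_v(\theta)=g(z\cos\theta+v\sin\theta)$ is a trigonometric polynomial of degree at most $d$. Bernstein's inequality gives $|\phi_v^{(j)}|\le3d^j$ on $\R$ for all $j$. In particular $|g(x)-g(z)|\le3d\cdot\frac\pi2\|x-z\|\le5d\|x-z\|$. The constant $g(z)$ proves (b).

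For (a), let $\Gamma(u)=g(\sqrt{1-\|u\|^2}\,z+u)$ for $u\perp z$ with $\|u\|<1$. Let $\Gamma_j$ be its homogeneous Taylor term of degree $j$ at $0$. For a unit vector $v\perp z$, the function $\tau\mapsto\Gamma(\tau v)=\phi_v(\arcsin\tau)$ extends holomorphically to $|\tau|<1$, with Taylor coefficients $\Gamma_j(v)$. The derivative bounds give $|\phi_v(\theta)|\le3e^{d|\theta|}$ for complex $\theta$, and $|\arcsin\tau|\le2|\tau|$. So the extension is bounded by $9$ on $|\tau|\le1/(2d)$, and Cauchy's estimate gives $|\Gamma_j(v)|\le9(2d)^j$.

Let $J=\lceil\log_2(9/\eta)\rceil$ and $f_z(x)=\sum_{j\le J}\Gamma_j(x-\ip xzz)$. If $x\in\S^{n-1}$ and $\|x-z\|\le1/(4d)$, then $u=x-\ip xzz$ satisfies $\|u\|\le1/(4d)$ and $g(x)=\Gamma(u)$. Hence $|g(x)-f_z(x)|\le9\sum_{j>J}2^{-j}\le\eta$.

The $j$th term of $f_z$ is a homogeneous polynomial in $x$, bounded by $9(2d)^j$ on the unit ball. By Banach's theorem \cite{Ban}, a symmetric multilinear form on a Hilbert space has the same norm as its homogeneous polynomial. So each of the $n^j$ entries of the corresponding symmetric tensor is at most $9(2d)^j$ in absolute value. Therefore $[f_z]\le9\sum_{j\le J}(4d\sqrt n)^j$. Now apply \eqref{eq:norm} and $b\le d$.
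\end{proof}

\section{Putting It All Together: From Covering to Learning}

The algorithm does not compute the cover of Theorem~\ref{thm:cover}. A few examples are enough to locate it.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1: Local Kernel Regression}

\textbf{Input:} examples $(x_i,y_i)_{i\le m}$, parameters $r,B',\eta,\delta$, and the bound $N$ of Theorem~\ref{thm:cover}.
\begin{enumerate}
\item Let $t=\lceil(3N/\eta)\ln(8N/\delta)\rceil$. Greedily choose a maximal subset $Z$ of $\{x_1,\dots,x_t\}$ with pairwise distances greater than $r/2$.
\item Call $x$ \emph{covered} if it is within distance $r$ of $Z$. Let $z(x)$ be its nearest point in $Z$, with ties broken in a fixed order.
\item Over vectors $(v_z)_{z\in Z}$ with $\|v_z\|^2\le B'$, minimize to within $\eta$ the objective
\[\frac1{m-t}\sum_{i>t,\ x_i\text{ covered}}\big(\ip{v_{z(x_i)}}{\psi(x_i)}-y_i\big)^2.\]
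\end{enumerate}
\textbf{Output:} $h(x)=\mathrm{clip}\,\ip{v_{z(x)}}{\psi(x)}$ if $x$ is covered, and $h(x)=0$ otherwise.}}
\medskip

By the representer theorem, Step 3 consists of $|Z|$ norm-constrained least squares problems in at most $m$ variables each. These are convex and are solvable in polynomial time.

\begin{theorem}[Formal version of Theorem~\ref{thm:inf}, parts 1 and 2]\label{thm:main}
Fix a $b$-regular kernel and $p>1$. Let $\C,\epsilon_0,r,B'$ be as in any case of Lemma~\ref{lem:local}. There is
\[m_0=A^{O(E(p,r))}\,(B')^{1/p}\,\frac{\ln(B'/\epsilon)\,\ln^2(2/\delta)}{\epsilon^2}\]
with the following property. Suppose that $m\ge m_0$, and that a sample of size $m$ from $\D$ has $(C,p)$-decay with probability at least $1-\delta/4$. Then Algorithm 1 runs in time $\poly(m,n,b)$, and with probability at least $1-\delta$,
\[\err(h)\le\inf_{c\in\C}\err(c)+2\epsilon_0+\epsilon.\]
\end{theorem}
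\begin{proof}
Put $N'=N+2\eta t=O(N\ln(2N/\delta))$ and $s=\lceil(2N'CB'/\eta^2)^{1/p}\rceil$. We require
\begin{equation}\label{eq:m}
m\ge2t+2\eta^{-2}\Big(2sN'\ln(3\sqrt{B'}/\eta)+5\ln(8/\delta)\Big).
\end{equation}
Since $(C/\eta)^{1/p}\le(qA^q)^{1/p}\le2A$, the right side is bounded by an $m_0$ of the stated form. Let $m'=m-t\ge m/2$. Below, $\widehat\err$ and $\widehat{\mathcal R}$ refer to the last $m'$ examples.

\emph{The cells.} Condition on the unordered sample, and suppose that it has $(C,p)$-decay. By Theorem~\ref{thm:cover}, all but $\eta m$ of its points can be split into at most $N$ pieces of diameter at most $r/2$. The first $t$ points form a uniformly random subset of size $t$. The probability that they miss some piece with at least $\eta m/N$ points is at most $Ne^{-\eta t/N}\le\delta/8$. By the Chernoff bound for sampling without replacement, the probability that more than $2\eta t$ of them lie outside all pieces is at most $e^{-\eta t/3}\le\delta/8$.

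Suppose that neither event occurs. Each piece contains at most one point of $Z$, so $|Z|\le N'$. Every point in a piece that was hit is within $r/2+r/2$ of $Z$. So at most $2\eta m\le4\eta m'$ sample points are not covered.

\emph{Empirical error.} Fix in advance some $c\in\C$ whose error is within $\eta$ of the infimum. Let $\epsilon_1=\epsilon_0+2\eta$ and $a=\widehat\err(c)^{1/2}\le1$. The local approximations of $c$ around the points of $Z$ are feasible in Step 3. By the triangle inequality their objective value is at most $(a+\epsilon_1)^2$. Clipping does not increase any loss, and it makes every loss at most $1$. Since $u\mapsto\min\{1,u^2\}$ is $2$-Lipschitz,
\[\widehat\err(h)\le\min\{1,(a+\epsilon_1)^2\}+\eta+4\eta\le\widehat\err(c)+2\epsilon_0+9\eta.\]

\emph{Generalization.} Let $\mathcal F$ be the class of output functions obtained from all feasible $(v_z)$. We bound $\widehat{\mathcal R}(\mathcal F)$ on the event that decay holds and $|Z|\le N'$. Let $V$ be spanned by the top $s$ eigenvectors of $\Sigma$. For $\|v\|^2\le B'$,
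\[\frac1{m'}\sum_{i>t}\ip{v-\Pi_Vv}{\psi(x_i)}^2\le2B'Cs^{-p}\le\frac{\eta^2}{N'}.\]
So projecting all the $v_z$ onto $V$ changes a member of $\mathcal F$ by at most $\eta$ in empirical $L_2$ norm. The ball of radius $\sqrt{B'}$ in $V$ has an $\eta$-net of size at most $(3\sqrt{B'}/\eta)^s$, and rounding the projections to this net costs another $\eta$. By Massart's lemma and \eqref{eq:m},
\[\widehat{\mathcal R}(\mathcal F)\le2\eta+\sqrt{2sN'\ln(3\sqrt{B'}/\eta)/m'}\le3\eta.\]

Now condition only on the first $t$ examples. Then $\mathcal F$ is fixed and the other examples are i.i.d. By Theorem~\ref{thm:rad}, with probability $1-\delta/4$ we have $\err(h)\le\widehat\err(h)+4\widehat{\mathcal R}(\mathcal F)+\eta$. By Hoeffding's inequality, with probability $1-\delta/4$ we have $\widehat\err(c)\le\err(c)+\eta$. All the failure probabilities add up to at most $\delta$. Outside these events the excess error is at most $2\epsilon_0+(9+13+1+1)\eta=2\epsilon_0+\epsilon$.
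\end{proof}

For part 1 of Theorem~\ref{thm:inf}, use case (a). With $b$ fixed, $d=O(\ln(B/\epsilon))$. The hypothesis on $p$ gives $p=\Omega(d^\gamma)$, so $E=O(1)$ by \eqref{eq:E1}. It also gives $p=\Omega(\ln(1/\eta))$, so $(B')^{1/p}=\poly(n,d)$. For part 2, use case (b) and \eqref{eq:E2}. In that case $m_0$ does not involve $n$, and $m_0=B^{o(1)}$ when $p>3$ and $C,\epsilon,\delta$ are fixed.

\section{Learning Neural Networks}

Following \cite{GKKT,GK}, let $\mathcal N[\sigma,D,W,T]$ be the class of feed-forward networks with activation $\sigma$ and $D$ hidden layers that obey three bounds. The weight vectors reading the input have $2$-norm at most $T$, those in the $D$ later layers have $1$-norm at most $W$, and the pre-activation of each hidden unit is at most $T$ in absolute value. We take $W,T\ge1$ and write $L=TW^D$. The width is unrestricted. The activations are $\sigma_{relu}(u)=\max\{0,u\}$ and $\sigma_{sig}(u)=1/(1+e^{-u})$.

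\begin{theorem}\label{thm:net}
Fix $\gamma\in(0,1]$. Use the kernel $K^{(D)}$, or $K^{(1)}$ if $D=0$, and assume $(C,p)$-decay as in Theorem~\ref{thm:main}, with $p\ge2$. Then $\mathcal N[\sigma,D,W,T]$ is agnostically learnable in time $\poly(n,D,C^{1/p},1/\epsilon,\log(1/\delta))$ in the first case below, and in time $\poly(n,T,\log W,C^{1/p},1/\epsilon,\log(1/\delta))$ in the second.
\begin{enumerate}
\item $\sigma$ is $1$-Lipschitz and $p=\Omega((L/\epsilon)^\gamma)$.
\item $\sigma=\sigma_{sig}$, $D\ge1$ is fixed, and $p=\Omega((T\ln(2W))^\gamma+\ln(1/\epsilon))$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, the units reading the input are $T$-Lipschitz, and each later layer multiplies the Lipschitz constant by at most $W$. Clipping a network preserves this bound and does not increase its error. Apply Theorem~\ref{thm:main}, case (c), to the clipped class and use \eqref{eq:E1}.

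In the second case, the class is $\epsilon$-approximated by $H_B$ with $\log B=O(T\log(2W^DD/\epsilon))^D$, by the results of \cite{GKKT} as stated in \cite{GK}. The arithmetic-geometric mean inequality gives
\[(\ln B)^{\gamma/(2D)}=O\big((T\ln(2W)\ln(2/\epsilon))^{\gamma/2}\big)=O(p).\]
Apply part 1 of Theorem~\ref{thm:inf} with $\gamma/(2D)$ in place of $\gamma$, and rescale $\epsilon$.
\end{proof}

A network with $U$ hidden units and weight vectors of $2$-norm at most $1$ lies in $\mathcal N[\sigma,1,\sqrt U,\sqrt U]$. This gives the table in Corollary~\ref{cor:inf}.

\medskip\noindent\textbf{Remark:} The first case works with any regular kernel, so decay for $K^{(1)}$ serves every depth. For fixed $p>1$, case (c) and \eqref{eq:E2} give $\log m=\tilde O((L/\epsilon)^{2/(p-1)})\log(2bC)$. For ReLU networks, \eqref{eq:GK} gives $\log m\approx(DL/\epsilon)^D/p$.

\section{Weaker Decay Does Not Suffice}

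Fix a $b$-regular kernel. Both lower bounds live on the sets
\[X_\rho=\{(\sqrt{1-\rho^2},\rho\omega):\omega\in\S^k\}\subset\S^{k+1},\qquad0<\rho\le1.\]
On these sets decay is automatic, by a truncation argument in the spirit of \cite{Bel}.

\begin{lemma}\label{lem:auto}
Let $\beta=\min\{b\rho^2,1-1/b\}$. Every sample in $X_\rho$ has $(C,p)$-decay with $C^{1/p}=b(1-\beta^{1/p})^{-(k+1)}$.
\end{lemma}
\begin{proof}
On $X_\rho$ we have $\ip x{x'}=1-\rho^2+\rho^2\ip\omega{\omega'}$. So the kernel is a power series in $\ip\omega{\omega'}$ with nonnegative coefficients. Those of degree at least $j$ add up to $\sum_{i\ge j}a_i\Pr[\mathrm{Bin}(i,\rho^2)\ge j]$. This is at most $b(1-1/b)^j$. It is also at most $\sum_i(1-1/b)^i\binom ij\rho^{2j}\le b(b\rho^2)^j$.

Let $n_j$ count the monomials of degree at most $j$ in $k+1$ variables, with $n_{-1}=0$. Then $K/m$ is the sum of a matrix of rank at most $n_{j-1}$ and a positive semidefinite matrix of trace at most $b\beta^j$. Hence $i^p\lambda_i\le b\,n_j^p\beta^j$ for $n_{j-1}<i\le n_j$. Summing $\beta^{\deg/p}$ over all monomials shows that $n_j\beta^{j/p}\le(1-\beta^{1/p})^{-(k+1)}$.
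\end{proof}

\subsection{Sample Complexity}

\begin{theorem}[Formal version of Theorem~\ref{thm:inf}, part 3]
Let $p=p(B)>1$ satisfy $p=(\ln B)^{o(1)}$, and fix $k\ge1$. For all large $B$ there are a class $\C\subset H_B$ of $[0,1]$-valued functions on $\S^{k+1}$ and a marginal distribution with the following properties. Every sample has $(C,p)$-decay with $C^{1/p}\le\ln B$. Agnostically learning $\C$ under this marginal, with $\epsilon=1/200$ and $\delta=1/2$, requires $(\ln B)^{k-o(1)}$ examples.
\end{theorem}
\begin{proof}
Let $R=\lfloor\ln B/(\ln\ln B)^2\rfloor$. Choose $N=\Theta(R^k)$ points $z_i\in X_1$ with pairwise distances at least $2/R$, and take the uniform distribution on them. Lemma~\ref{lem:auto} gives decay with $C^{1/p}\le b(1+bp)^{k+1}\le\ln B$.

Let $J$ be the least even integer with $2^{-J}\le1/(10N)$. For $I\subseteq\{1,\dots,N\}$ put $c_I=\frac12\sum_{i\in I}P_{z_i}^J$, using Lemma~\ref{lem:peak} with $\rho=1$. A point of the sphere is at distance less than $1/R$ from at most one $z_i$, so $0\le c_I\le1$. Also $b[c_I]\le bN6^{4RJ}=e^{O(R\ln R)}\le\sqrt B$. Let $\C$ consist of all the $c_I$.

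Choose $I$ uniformly at random, and give $z_i$ the label $\frac12\mathbf 1[i\in I]$. Then $c_I$ is within $1/20$ of every label, so $\err(c_I)\le1/400$. A learner with at most $N/2$ examples misses at least $N/2$ points. Given its input and its random bits, the labels of these points are independent, and it errs by at least $1/4$ on each with probability at least $1/2$. With probability $1-o(1)$ this happens on at least $N/5$ points. Its error is then at least $1/80>1/400+1/200$.
\end{proof}

\subsection{Networks with Two Hidden Units}

A statistical query algorithm \cite{Kea} submits functions $\chi(x,y)\in[-1,1]$ and receives $\E\chi$ up to an adversarial error $\tau$, called the tolerance. We allow it to know the marginal and to output any hypothesis.

\begin{theorem}\label{thm:sq}
Let $p\ge2$, $\Lambda=\ln(1/\epsilon)$ and $E^-=\epsilon^{-1/(12p)}\Lambda/\ln(2+p/\Lambda)$. Suppose that $\epsilon$ is small enough in terms of $b$, and that $E^-$ exceeds a large absolute constant. There is a marginal on $\S^{n-1}$, with $n\le1/\epsilon$, for which every sample has $(\epsilon^{-p},p)$-decay and the following holds. If an algorithm makes $Q$ queries of tolerance $\tau$ and agnostically learns the networks with two hidden units in $\mathcal N[\sigma_{relu},1,1,1]$ to error $\epsilon$, with probability at least $1/2$, then
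\[Q/\tau^2\ge(1/\epsilon)^{\Omega(E^-)}.\]
\end{theorem}
\begin{proof}
\emph{The marginal.} Let $\rho=\epsilon^{1/12}$, $M=\lfloor1/\rho\rfloor$ and $k=\lfloor c_0E^-\rfloor$, for a small absolute constant $c_0$. For small $\epsilon$ we have $\rho\le1/b$ and $k\le1/\rho$. Let $x_0=\sqrt{1-\rho^2}\ge\sqrt3/2$. Draw $z$ uniformly from $[0,1]^k$ and set
\[x=\big(x_0,\ \rho z/\sqrt k,\ \rho\sqrt{1-\|z\|^2/k}\big)\in X_\rho.\]
In Lemma~\ref{lem:auto} we have $\beta\le\rho$, so $\beta^{1/p}\le e^{-u}$ with $u=\Lambda/(12p)$. The estimate $-\ln(1-e^{-u})=O(e^{-u}\ln(2+1/(12u)))$ holds uniformly in $u>0$, because the ratio of the two sides is continuous and has finite limits at $0$ and $\infty$. Its right side is $O(\Lambda/E^-)$. So for small $c_0$ we get $C^{1/p}\le b\epsilon^{-1/2}\le1/\epsilon$.

\emph{The labels.} For $\nu\in\{1,\dots,M\}^k$ let $g_\nu=\cos(2\pi\ip\nu z)$. These functions are orthogonal, with mean $0$ and second moment $1/2$. Under $\D_\nu$ the label lies in $\{0,1\}$ and has conditional mean $(1+g_\nu)/2$. For any bounded $h$,
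\begin{equation}\label{eq:loss}
\err(h)=\tfrac14-\E[hg_\nu]+\E(h-\tfrac12)^2.
\end{equation}

\emph{A good network.} Write $\sigma=\sigma_{relu}$. Taylor's formula gives, for $t\in[0,kM]$,
\[\cos(2\pi t)=1-4\pi^2\int_0^{kM}\cos(2\pi\theta)\,\sigma(t-\theta)\,d\theta.\]
Put $t=\ip\nu z$, multiply by $g_\nu$, and take expectations. It follows that some $\theta\in[0,kM]$ has $|\E[g_\nu\sigma(t-\theta)]|\ge1/(8\pi^2kM)$. The vector $w=\frac\rho{2kM}(-\theta/x_0,\sqrt k\,\nu/\rho,0)$ has norm at most $1$, and $\ip wx=\frac\rho{2kM}(t-\theta)$. So $\mu=\E[g_\nu\sigma(\ip wx)]$ satisfies $\epsilon^{5/12}/(16\pi^2)\le|\mu|\le1$. Consider
\[c(x)=\sigma\Big(\frac1{2x_0}\,\sigma\big(\ip{(1,0,\dots,0)}{x}\big)+\frac\mu3\,\sigma(\ip wx)\Big).\]
Its output weights have $1$-norm at most $1/\sqrt3+1/3<1$, so it belongs to the class. On $X_\rho$ it equals $\frac12+\frac\mu3\sigma(\ip wx)$. By \eqref{eq:loss}, $\err(c)\le\frac14-\frac29\mu^2\le\frac14-2\epsilon$ for small $\epsilon$. Hence a successful hypothesis $h$, which we may clip, has $\E[hg_\nu]\ge\epsilon$.

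\emph{Counting.} By Bessel's inequality, $\sum_\nu\E[fg_\nu]^2\le1/2$ whenever $|f|\le1$. Let $\D_0$ have the same marginal and uniformly random labels. The oracle for $\D_\nu$ returns the expectation under $\D_0$ whenever this is a valid answer. Fix the random bits of the algorithm, and consider its run on the answers from $\D_0$. The expectations of a query $\chi$ under $\D_\nu$ and $\D_0$ differ by $\E[g_\nu\cdot(\chi(x,1)-\chi(x,0))/2]$. So each answer is invalid for at most $1/(2\tau^2)$ values of $\nu$. The final hypothesis succeeds for at most $1/(2\epsilon^2)$ values. Averaging over $\nu$ and the random bits gives $Q/\tau^2+\epsilon^{-2}\ge M^k$. This proves the theorem, since $k$ exceeds a large constant.
\end{proof}

If $p=(1/\epsilon)^{o(1)}$ then $E^-\to\infty$, which completes the proof of Corollary~\ref{cor:inf}. The two bounds also agree below the threshold. For $\Lambda\le p\le1/\epsilon$ and $C=\epsilon^{-p}$, Theorem~\ref{thm:main} learns all $1$-Lipschitz functions from $(1/\epsilon)^{O(E^-)}$ examples, for constant $\delta$.

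\section{Conclusions and Future Work}

For the composed kernels, eigenvalue decay limits the geometry of the data at every scale. Using this, we reduced the exponent needed for polynomial-time learning from $\log B$ to any fixed power of $\log B$, plus $\log(1/\epsilon)$. For ReLU networks of any depth, any fixed power of $L/\epsilon$ is enough. A fixed power is necessary in both statements, unconditionally in the first and for statistical query algorithms in the second.

We do not know whether the term $\log(1/\epsilon)$ in Theorem~\ref{thm:inf} is needed. Our lower bound for networks uses two hidden ReLUs, so the best rates for a single ReLU and for sigmoid networks remain open. It would also be interesting to know which kernels other than the regular ones allow a bound better than $B^{1/p}$.

\end{document}
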